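# UPPER BRACKETS AND POSTERIOR RATES IN MODELS CLOSED UNDER MAXIMA

Claude

*Autonomous unpublished manuscript*

For every class in $L_r$, $1\le r<\infty$, that is closed under pointwise maxima, we bound the upper bracketing entropy in terms of the metric entropy. A metric entropy bound satisfying a doubling condition carries over up to a constant, and for lattices it also carries over to two-sided brackets. Some growth restriction is needed: integrability of $\log\log N(\varepsilon)$ makes the upper bracketing numbers finite, while $\log\log N(\varepsilon)=O(1/(\varepsilon\log(1/\varepsilon)))$ does not. We deduce posterior and likelihood rates from metric entropy alone for density models closed under normalized maxima. The densities on the torus of dimension $d\ge2$ with $\Delta\log p\ge-\kappa$ have infinite two-sided bracketing numbers, yet a prior on upper brackets attains their minimax Hellinger rate, which we determine.

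*Key words and phrases.* Bracketing, lattice, metric entropy, posterior distribution, rate of convergence, subharmonic function.

**1. Introduction.** Let $X_1,\ldots,X_n$ be independent with a density $p_0$ in a model $\mathscr P$. Ghosal, Ghosh and van der Vaart (2000), hereafter GGV, obtain a default prior by covering $\mathscr P$ with Hellinger brackets and normalizing their upper ends. By their Theorem 3.1, the posterior then contracts at the rate $\varepsilon_n$ for which the bracketing entropy is $n\varepsilon_n^2$. If only the metric entropy and an integrable envelope are available, their Theorem 3.2 loses a factor $\log(1/\varepsilon_n)$.

After their Example 3.2, GGV observe that the lower ends of the brackets play no role. They introduce *upper bracketing numbers*, and report that they know no model in which these help. In this paper we ask how much can be gained by discarding the lower ends.

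Upper bracketing numbers are never smaller than covering numbers. We show that this limit is reached, up to constants, for a simple algebraic reason. *If a class contains $f\vee g$ whenever it contains $f$ and $g$, then a metric entropy bound with the doubling property is also an upper bracketing entropy bound.* No smoothness, boundedness or structure on the sample space is involved.

If the class is also closed under minima, the same holds for two-sided brackets. This explains why monotone or Lipschitz functions show no difference between the three entropies. Subharmonic functions are closed under maxima but not minima, and they supply the missing example. For the model of Section 5, Theorem 3.1 of GGV is void, their Theorem 3.2 gives a rate that is too slow by a logarithm, and upper brackets give the minimax rate.

One-sided brackets have since been used by Zhang (2006) for minimum complexity estimators and posteriors, and by Reiss and Schmidt-Hieber (2020) for support boundaries. Xing (2011) avoids brackets by covering the model in a divergence stronger than the Hellinger distance. Baraud and Birgé (2020) work with Hellinger quantities alone, but replace Bayes' rule by a robust substitute. For maximum likelihood, the bounds of Birgé and Massart (1993) and Wong and Shen (1995) use two-sided brackets; Bilodeau, Foster and Roy (2023) point to the gap between these bounds and metric entropy as an open problem. We close that gap for models closed under maxima, in the range where the entropy integral converges polynomially.

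Agreement of bracketing and metric entropy is known for particular classes by direct computation; see Gao and Wellner (2007) for multivariate monotone functions. The closest general results that we know are qualitative. Adams and Nobel (2012) and van Handel (2013) show that separable Vapnik–Chervonenkis and universal Glivenko–Cantelli classes have finite bracketing numbers. For subharmonic functions, finiteness of the upper bracketing numbers is a form of Hartogs' lemma [see Hörmander (1994)]. Our inequality is quantitative, and it uses covering numbers for a single measure.

Section 2 states the inequality and shows that a growth condition cannot be avoided. Sections 3 and 4 treat posteriors and maximum likelihood, and Section 5 contains the example. The two theorems of Section 2 are proved in Section 6.

We write $\lesssim$ for inequality up to a constant that depends only on the fixed parameters of the statement at hand, and $\asymp$ for inequality in both directions. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$, and $\mathbb P_n$ is the empirical measure. Inequalities between elements of $L_r$ hold almost everywhere.

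**2. Main results.** Fix a measure $\mu$ and $1\le r<\infty$, and let $\|\cdot\|$ be the norm of $L_r(\mu)$. For $\mathscr G\subset L_r(\mu)$ we use three numbers:

- $N(\varepsilon,\mathscr G)$ is the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathscr G$.
- $N_{]}(\varepsilon,\mathscr G)$ is the least size of a set of functions $u$ such that every $f\in\mathscr G$ satisfies $f\le u$ and $\|u-f\|\le\varepsilon$ for one of them. These functions are called *upper brackets*.
- $N_{[\,]}(\varepsilon,\mathscr G)$ is the least number of order intervals $[l,u]$ with $\|u-l\|\le\varepsilon$ that cover $\mathscr G$.

Thus $N\le N_{]}\le N_{[\,]}$. A class is *closed under maxima* if it contains $f\vee g$ for all its members $f$ and $g$. It is a *lattice* if it also contains $f\wedge g$.

THEOREM 2.1. *Let $\mathscr F\subset L_r(\mu)$ be closed under maxima, let $\mathscr G\subset\mathscr F$ and $\rho>0$, and let $\mathscr F_\rho$ be the set of $f\in\mathscr F$ within distance $\rho$ of some element of $\mathscr G$. Suppose that, for an integer $m\ge3$ and positive numbers $\varepsilon_i$,*

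$$N(\varepsilon_i,\mathscr F_\rho)\le 2^{2^i}\quad(i\ge m),\qquad 12\sum_{i\ge m}\varepsilon_i\le\rho.\tag{2.1}$$

*Then $N_{]}(\rho,\mathscr G)\le2^{2^{m+2}}$, with upper brackets in the closure of $\mathscr F$. If $\mathscr F$ is a lattice, then also $N_{[\,]}(2\rho,\mathscr G)\le2^{2^{m+3}}$.*

The subset $\mathscr G$ is included so that the theorem can be applied to the unit sphere of a cone. For $\mathscr G=\mathscr F$ the statement is simpler. Put $e_i=\inf\{\varepsilon>0:N(\varepsilon,\mathscr F)\le2^{2^i}\}$, and define $e_i^{]}$ and $e_i^{[\,]}$ likewise. Then, for $m\ge3$,

$$e^{]}_{m+2}\le12\sum_{i\ge m}e_i,\qquad\text{and, for lattices,}\qquad e^{[\,]}_{m+3}\le24\sum_{i\ge m}e_i.\tag{2.2}$$

For the usual nonparametric classes the $e_i$ decrease geometrically, and the sums are of the order of their first terms.

COROLLARY 2.2. *Let $\mathscr F$, $\mathscr G$ and $\mathscr F_\rho$ be as in Theorem 2.1. If $\log N(t\rho,\mathscr F_\rho)\le Bt^{-\gamma}$ for $0<t\le1$, where $B\ge1$ and $\gamma>0$, then*

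$$\log N_{]}(\rho,\mathscr G)\le C_\gamma B,$$

*with upper brackets in the closure of $\mathscr F$.*

*In particular, suppose that $\log N(\varepsilon,\mathscr F)\le H(\varepsilon)$ for a function $H:(0,1]\to[1,\infty)$ satisfying the doubling condition*

$$H(t\varepsilon)\le At^{-\gamma}H(\varepsilon),\qquad 0<t,\varepsilon\le1.\tag{2.3}$$

*Then $\log N_{]}(\varepsilon,\mathscr F)\lesssim H(\varepsilon)$, and $\log N_{[\,]}(\varepsilon,\mathscr F)\lesssim H(\varepsilon)$ if $\mathscr F$ is a lattice. The constants depend only on $A$ and $\gamma$.*

PROOF. Put $c=(1-2^{-1/\gamma})/12$, and let $m\ge3$ be minimal with $2^m\log2\ge Bc^{-\gamma}$. Then (2.1) holds for $\varepsilon_{m+i}=c\rho2^{-i/\gamma}$, and $2^{m+2}\le C_\gamma B$. For the second part take $\mathscr G=\mathscr F$ and $B=AH(\rho)$, with $\rho=\varepsilon$ or $\rho=\varepsilon/2$. □

The corollary applies, for any measure, to bounded monotone functions on any partially ordered set and to bounded Lipschitz functions on any metric space. Its one-sided part applies to bounded convex functions and to bounded subharmonic functions. Two further consequences need no doubling condition.

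COROLLARY 2.3. (i) *If $\mathscr F$ is closed under maxima and*

$$\int_0^1\log\log\bigl(e\vee N(\varepsilon,\mathscr F)\bigr)\,d\varepsilon<\infty,\tag{2.4}$$

*then $N_{]}(\varepsilon,\mathscr F)<\infty$ for every $\varepsilon>0$.*

(ii) *If $P$ is a probability measure and $\mathscr F\subset L_2(P)$ is a countable lattice with $\int_0^1\sqrt{\log N(\varepsilon,\mathscr F)}\,d\varepsilon<\infty$, then $\mathscr F$ is $P$-Donsker.*

PROOF. For weights $w_i\ge0$,

$$\sum_iw_ie_i=\int_0^\infty\sum_iw_i1\{N(\varepsilon,\mathscr F)>2^{2^i}\}\,d\varepsilon .$$

With $w_i=1$, (2.4) gives $\sum e_i<\infty$, and (i) follows from (2.2). With $w_i=2^{i/2}$, the hypothesis of (ii) gives $\sum2^{i/2}e_i<\infty$. By (2.2),

$$\sum_{m\ge3}2^{m/2}e^{[\,]}_{m+3}\lesssim\sum_i2^{i/2}e_i<\infty,$$

whence $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathscr F)}\,d\varepsilon<\infty$. As $\mathscr F$ is countable, the bracket inequalities hold everywhere outside one null set. Finiteness of this integral implies the Donsker property by the theorem of Ossiander (1987). □

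Condition (2.4) has the form of the log-log condition of Levinson and Domar for majorants of analytic and subharmonic functions; see Domar (1957). One might expect that total boundedness would be enough. It is not, and (2.4) is close to the exact boundary.

THEOREM 2.4. *Let $a_i\downarrow0$ be positive numbers with*

$$\inf_i\frac{a_{2i}}{a_i}>0,\qquad\limsup_{m\to\infty}\sum_{i=m+1}^{2^m}a_i>0 .$$

*For each $1\le r<\infty$ there is a countable, uniformly bounded class $\mathscr F\subset L_r[0,1]$, closed under maxima, such that $e_i\le a_i$ for all large $i$ and $N_{]}(\varepsilon,\mathscr F)=\infty$ for all small $\varepsilon$.*

The choice $a_i=1/(i\log(i+1))$ gives a counterexample with

$$\log\log N(\varepsilon,\mathscr F)\lesssim\frac1{\varepsilon\log(1/\varepsilon)} .$$

With any power of the logarithm greater than one, this bound would imply (2.4). The theorem also rules out every bound on $N_{]}(C\varepsilon,\mathscr F)$ in terms of $N(\varepsilon,\mathscr F)$ alone, so the finer scales in (2.1) are needed. It does not cover every divergent series $\sum a_i$, and we do not claim that (2.4) is optimal for all growth functions.

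**3. Priors based on upper brackets.** For a model $\mathscr P$ of $\mu$-densities, the numbers $N(\varepsilon,\mathscr P,h)$, $N_{]}(\varepsilon,\mathscr P,h)$ and $N_{[\,]}(\varepsilon,\mathscr P,h)$ are those of the root densities in $L_2(\mu)$. We call the *model* closed under maxima if the density proportional to $ap\vee bq$ belongs to $\mathscr P$ for all $p,q\in\mathscr P$ and $a,b>0$. Monotonicity of $p$, a Lipschitz bound on $\log p$, and a lower bound on the Hessian or Laplacian of $\log p$ are restrictions of this kind. Log-concavity is not.

In this section and the next we assume that

$$\mathscr P\text{ is closed under maxima, and }\log N(\varepsilon,\mathscr P,h)\le H(\varepsilon)\text{ for some }H\ge1\text{ satisfying (2.3).}\tag{3.1}$$

We assume neither an envelope nor any bound on likelihood ratios.

LEMMA 3.1. *Under (3.1), $\log N_{]}(\varepsilon,\mathscr P,h)\lesssim H(\varepsilon)$ for $0<\varepsilon\le1$. Moreover, the Hellinger closure of $\mathscr P$ contains a set $\mathscr Q_\varepsilon$ with $\log|\mathscr Q_\varepsilon|\lesssim H(\varepsilon)$ such that every $p\in\mathscr P$ satisfies, for some $q\in\mathscr Q_\varepsilon$,*

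$$p\le(1+\varepsilon)^2q,\qquad h(p,q)\le2\varepsilon.\tag{3.2}$$

PROOF. The cone $\mathscr F=\{c\sqrt p:c>0,\ p\in\mathscr P\}$ is closed under maxima. Let $\mathscr G$ be the set of root densities. Elements of $\mathscr F_\varepsilon$ have $|c-1|\le\varepsilon$. Approximating $c$ within $t\varepsilon/2$ and $\sqrt p$ within $t\varepsilon/4$ gives

$$\log N(t\varepsilon,\mathscr F_\varepsilon)\le\log(3/t)+H(t\varepsilon/4)\lesssim H(\varepsilon)t^{-\gamma}.$$

Corollary 2.2 now supplies upper brackets $u$ in the closure of $\mathscr F$. If $\sqrt p\le u$ and $\|u-\sqrt p\|_2\le\varepsilon$, then $1\le\|u\|_2\le1+\varepsilon$. Hence $q=u^2/\|u\|_2^2$ satisfies (3.2), and it lies in the closure of $\mathscr P$. □

Given $\varepsilon_n\in(0,1]$, let $\Pi_n$ be uniform on $\mathscr Q_{\varepsilon_n}$, and put $\Pi=\sum_n6(\pi n)^{-2}\Pi_n$. This is the construction of GGV, applied to the upper brackets of the lemma. The prior does not depend on the sample size.

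THEOREM 3.2. *Assume (3.1). Let $\varepsilon_n\to0$ satisfy $n\varepsilon_n^2/\log n\to\infty$, and $H(\varepsilon_n)\le n\varepsilon_n^2$ for large $n$.*

(i) *For every $p_0\in\mathscr P$ and sufficiently large $M$, almost surely,*

$$\Pi\bigl(p:h(p,p_0)\ge M\varepsilon_n\mid X_1,\ldots,X_n\bigr)\to0 .$$

(ii) *Suppose also that, for some $c,\beta>0$, all small $\varepsilon$, all $t\le1$ and all large $n$,*

$$\log N(\varepsilon,\mathscr P,h)\ge cH(\varepsilon),\qquad H(t\varepsilon)\ge ct^{-\beta}H(\varepsilon),\qquad H(\varepsilon_n)\ge cn\varepsilon_n^2 .$$

*Then there is $t>0$ such that, for large $n$, every estimator $\hat p$ has*

$$\sup_{p\in\mathscr P}P^n\bigl(h(\hat p,p)\ge t\varepsilon_n\bigr)\ge\tfrac12 .$$

PROOF. Theorem 2.2 of GGV gives almost sure contraction at a rate $\eta_n\to0$ under three conditions:

1. $\sum_n\exp(-Bn\eta_n^2)<\infty$ for every $B>0$.
2. The prior lives on a set whose Hellinger $\eta_n$-packing number is at most $\exp(n\eta_n^2)$.
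3. $\Pi\bigl(q:h^2(q,p_0)\|p_0/q\|_\infty\le\eta_n^2\bigr)\ge\exp(-Cn\eta_n^2)$ for some $C$.

Take $\eta_n=4\varepsilon_n$. The first condition holds by assumption. The second holds because $\Pi$ lives on the closure of $\mathscr P$, which has the same covering numbers as $\mathscr P$. By (3.2), the set in the third condition contains a point of $\mathscr Q_{\varepsilon_n}$, and this point has mass at least $6(\pi n)^{-2}\exp(-CH(\varepsilon_n))$. This proves (i).

For (ii) we use the argument of Yang and Barron (1999). If (3.2) holds, then $p\le4q$, so the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(p,q)\le\int\frac{(p-q)^2}{q}\,d\mu\le9h^2(p,q).$$

Let $\bar Q$ be the average of $Q^n$ over $q\in\mathscr Q_{\varepsilon_n}$. For every $p\in\mathscr P$,

$$\mathrm{KL}(P^n,\bar Q)\le\log|\mathscr Q_{\varepsilon_n}|+36n\varepsilon_n^2\le C_1n\varepsilon_n^2 .$$

A maximal $2t\varepsilon_n$-separated subset of $\mathscr P$ has log cardinality at least $c^3(2t)^{-\beta}n\varepsilon_n^2$. By Fano's inequality, every rule for identifying an element of this subset has maximal error probability at least

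$$1-\frac{C_1n\varepsilon_n^2+\log2}{c^3(2t)^{-\beta}n\varepsilon_n^2}.$$

This exceeds $1/2$ if $t$ is small. □

Under the conditions of (ii), the equation $\log N(\varepsilon,\mathscr P,h)\asymp n\varepsilon^2$ therefore gives both the minimax rate and the rate of this prior. Theorem 2.5 of GGV turns a contracting posterior into a point estimator with the same rate, so no prior does better uniformly over $\mathscr P$.

**4. Maximum likelihood.** The lower ends of brackets are not needed for maximum likelihood either. Because the likelihood involves values at points, we now fix versions of the densities.

THEOREM 4.1. *Assume (3.1) with $\gamma<2$. Suppose that every $p\in\mathscr P$ is the pointwise limit of a sequence from a fixed countable set $\mathscr P_0\subset\mathscr P$. Let $p_0\in\mathscr P$, and let $\varepsilon\le1$ satisfy $H(\varepsilon)\le n\varepsilon^2$. Then, outside an event of probability at most $e^{-n\varepsilon^2}$,*

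$$\mathbb P_n\log\frac p{p_0}\le-\frac12h^2(p,p_0)+C\varepsilon^2\qquad\text{for all }p\in\mathscr P,\tag{4.1}$$

*where $C$ depends only on $A$ and $\gamma$. In particular, outside this event, every $\hat p\in\mathscr P$ that maximizes $\mathbb P_n\log p$ to within $\varepsilon^2$ satisfies $h(\hat p,p_0)\lesssim\varepsilon$.*

PROOF. By Scheffé's theorem, (4.1) is preserved under pointwise limits of densities, so it suffices to treat $p\in\mathscr P_0$. The countably many bracket inequalities below then hold almost surely at the observations. Write $f=\sqrt p$, $f_0=\sqrt{p_0}$ and $h=h(p,p_0)$.

Put $\delta_k=2^{-k}\varepsilon$, and let $J\ge0$ be minimal with $\delta_J\le\varepsilon^2$. For each $k\le J$, use Lemma 3.1 to assign to $f$ an upper bracket of size $\delta_k$. Let $u_k$ be the minimum of the brackets assigned at levels $0,\ldots,k$. Then

$$f\le u_J\le\cdots\le u_0,\qquad\|u_k-f\|_2\le\delta_k .$$

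As $p$ varies, $(u_0,\ldots,u_k)$ takes at most $e^{A_k}$ values, where $A_k\lesssim2^{k\gamma}n\varepsilon^2$.

We average with $f_0$, a device of Birgé and Massart (1993), and put $w_k=\log((u_k+f_0)/(2f_0))$. The arithmetic–geometric mean inequality gives

$$\frac14\mathbb P_n\log\frac p{p_0}\le\mathbb P_nw_J=P_0w_J+(\mathbb P_n-P_0)w_0+\sum_{k=1}^J(P_0-\mathbb P_n)(w_{k-1}-w_k).\tag{4.2}$$

The first term on the right satisfies

$$P_0w_J\le\frac12\int(u_J-f_0)f_0\,d\mu\le-\frac{h^2}4+\frac{\varepsilon^2}2 .$$

For the second term, note that $w_0\ge-\log2$. For $y\ge-\log2$ and $0<\lambda\le1$,

$$e^{\lambda y}-1-\lambda y\le\lambda^2(e^{|y|}-1-|y|)\le2\lambda^2(e^y-1)^2 .$$

Hence $\log P_0e^{\lambda(w_0-P_0w_0)}\le\lambda^2\|u_0-f_0\|_2^2/2$. Taking $\lambda=1/8$, we find that for each fixed $u_0$, with probability at least $1-e^{-x}$,

$$(\mathbb P_n-P_0)w_0\le\frac{\|u_0-f_0\|_2^2}{16}+\frac{8x}n\le\frac{h^2+\varepsilon^2}8+\frac{8x}n .$$

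For the sum, put $v=w_{k-1}-w_k$. Then $0\le v\le(u_{k-1}-u_k)/f_0$, so $P_0v^2\le\delta_{k-1}^2$. Only the lower tail of this nonnegative variable is needed. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ we obtain, with probability at least $1-e^{-x}$,

$$(P_0-\mathbb P_n)v\le\delta_{k-1}\sqrt{2x/n}.$$

At level $k$, take $x=A_k+k+1+n\varepsilon^2$, which is $\lesssim2^{k\gamma}n\varepsilon^2$. The probabilities of the exceptional events sum to less than $e^{-n\varepsilon^2}$. Outside these events, the right side of (4.2) is at most

$$-\frac{h^2}8+C\varepsilon^2\sum_{k\ge0}2^{-k(1-\gamma/2)} .$$

The series converges because $\gamma<2$. □

**5. Densities with log Laplacian bounded below.** Fix $d\ge2$ and $\kappa>0$. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure, consider

$$\mathscr P_\kappa=\Bigl\{p=e^u:\ u\in L_1,\ \Delta u\ge-\kappa,\ \int e^u=1\Bigr\},$$

where the inequality is understood in the sense of distributions. It says that $u+\kappa|x|^2/(2d)$ is subharmonic on $\mathbb R^d$. The maximum of two subharmonic functions is subharmonic, so the model is closed under maxima.

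Let $G$ be the Green function, defined by $-\Delta G=\delta_0-1$ and $\int G=0$. It is bounded below and smooth off the origin. Near the origin it differs by a smooth function from a positive multiple of $|x|^{2-d}$, or of $\log(1/|x|)$ if $d=2$. Taking $\nu=\Delta u+\kappa$ shows that $\mathscr P_\kappa$ consists of the densities

$$p_\nu=\frac{e^{-U_\nu}}{\int e^{-U_\nu}},\qquad U_\nu(x)=\int G(x-y)\,d\nu(y),$$

for nonnegative measures $\nu$ of total mass $\kappa$. We use these versions. Thus $p_\nu$ is the equilibrium density of a particle repelled by an arbitrary distribution of charge. It vanishes at every atom of $\nu$, and these zeros may be dense.

Define $H_d$ and $\varepsilon_{n,d}$ as follows.

| dimension | $H_d(\varepsilon)$ | $\varepsilon_{n,d}$ |
|---|---|---|
| $d=2,3$ | $\varepsilon^{-d/2}$ | $n^{-2/(4+d)}$ |
| $d=4$ | $\varepsilon^{-2}\log^2(e/\varepsilon)$ | $n^{-1/4}(\log n)^{1/2}$ |
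| $d\ge5$ | $\varepsilon^{2-d}\log(e/\varepsilon)$ | $(\log n/n)^{1/d}$ |

THEOREM 5.1. *Let $d\ge2$ and $\kappa>0$.*

(i) *$N_{[\,]}(\varepsilon,\mathscr P_\kappa,h)=\infty$ for every $\varepsilon<1$.*

(ii) *As $\varepsilon\downarrow0$, $\ \log N_{]}(\varepsilon,\mathscr P_\kappa,h)\asymp\log N(\varepsilon,\mathscr P_\kappa,h)\asymp H_d(\varepsilon)$.*

(iii) *The minimax Hellinger rate over $\mathscr P_\kappa$ is $\varepsilon_{n,d}$. The prior of Section 3 attains it almost surely at every $p_0\in\mathscr P_\kappa$. For $d=2,3$, approximate maximum likelihood estimators as in Theorem 4.1 also attain it.*

PROOF OF (i). Suppose that brackets $[l_i,u_i]$, $i\le N$, of size less than 1 cover the root densities, and discard those that contain none. Since $\|u_i\|_2\ge1$, each $l_i$ exceeds some $\eta>0$ on a set of positive measure. Choose a point $x_i$ all of whose neighborhoods meet this set in positive measure. For $\nu=(\kappa/N)\sum_i\delta_{x_i}$ we have $p_\nu(x)\to0$ as $x\to x_i$, for every $i$. Hence $\sqrt{p_\nu}$ belongs to none of the brackets. □

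PROOF OF (ii). By Lemma 3.1 it suffices to determine the metric entropy.

*Upper bound.* We have $U_\nu\ge\kappa\inf G$, and $\int e^{-U_\nu}\ge1$ by Jensen's inequality. Therefore

$$h(p_\nu,p_{\nu'})\le2\|e^{-U_\nu/2}-e^{-U_{\nu'}/2}\|_2\lesssim\bigl\|\,|U_\nu-U_{\nu'}|\wedge1\bigr\|_2.\tag{5.1}$$

Let $d\le3$. Measures of mass $\kappa$ are bounded in the Besov space $B^0_{1,\infty}$, so the potentials $U_\nu$ are bounded in $B^2_{1,\infty}$. A ball of $B^s_{1,\infty}$ on a bounded $d$-dimensional domain has $L_2$-entropy $O(\varepsilon^{-d/s})$ when $s>d/2$ [Edmunds and Triebel (1996), Section 3.3]. With $s=2$, this gives the bound.

For $d\ge4$ we use Maurey's sampling argument [Pisier (1981)]. Put $G_\varepsilon=G\wedge\varepsilon^{2-d}$. This function has Lipschitz constant $O(\varepsilon^{1-d})$, and

$$\|G-G_\varepsilon\|_1\lesssim\varepsilon^2,\qquad\|G_\varepsilon\|_2^2\lesssim\begin{cases}\log(e/\varepsilon),&d=4,\\ \varepsilon^{4-d},&d\ge5.\end{cases}$$

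Let $k=\lceil\varepsilon^{-2}\|G_\varepsilon\|_2^2\rceil$. Draw $Y_1,\ldots,Y_k$ independently from $\nu/\kappa$, and put $\nu'=(\kappa/k)\sum_i\delta_{Y_i}$. Then

$$\mathrm E\|G_\varepsilon*(\nu-\nu')\|_2^2\le\kappa^2\|G_\varepsilon\|_2^2/k\le\kappa^2\varepsilon^2 .$$

Fix a realization that satisfies this bound, and move each atom to a fixed grid of mesh of order $\varepsilon^d$. This changes $G_\varepsilon*\nu'$ by $O(\varepsilon)$ uniformly. Furthermore, for every measure $\lambda$ of mass $\kappa$,

$$\bigl\|((G-G_\varepsilon)*\lambda)\wedge1\bigr\|_2^2\le\kappa\|G-G_\varepsilon\|_1\lesssim\varepsilon^2 .$$

By (5.1), $h(p_\nu,p_{\nu'})\lesssim\varepsilon$. The logarithm of the number of possible $\nu'$ is $O(k\log(e/\varepsilon))=O(H_d(\varepsilon))$.

*Lower bound.* Let $\psi\ge0$ be supported in the ball of radius $1/8$ and satisfy $\Delta\psi\le1$. Divide the torus into $\ell^d$ cubes of side $1/\ell$. In cube $j$ choose a point $y_j$ in the concentric cube of half the side, and put

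$$u_y(x)=-\kappa\ell^{-2}\sum_j\psi(\ell(x-y_j)).$$

The summands have disjoint supports, so $\Delta u_y\ge-\kappa$. The integral $\int e^{u_y}$ is at most 1 and does not depend on $y$. Hence the Hellinger distance between the normalized densities is at least $\|e^{u_y/2}-e^{u_{y'}/2}\|_2$.

Suppose that each $y_j$ has $q\ge2$ permitted positions. By the Gilbert–Varshamov bound, there is a family of configurations of log cardinality $\gtrsim\ell^d\log q$, any two of which differ in at least $\ell^d/4$ cubes.

For $d\le3$, take $\psi$ smooth and nonzero, and permit two positions at distance $1/(2\ell)$. Each cube in which two configurations differ contributes $\gtrsim\ell^{-4-d}$ to the squared distance. We obtain separation $\gtrsim\ell^{-2}$ and log cardinality $\gtrsim\ell^d$, as required.

For $d\ge4$, take $\psi=c\chi(x)|x|^{2-d}$, where $0\le\chi\le1$ is a smooth cutoff equal to 1 near the origin. Then $\Delta\psi$ is a negative point mass plus a bounded function, so $\Delta\psi\le1$ for small $c$. Put

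$$\tau=\ell^{-d/(d-2)},\qquad\delta=\sqrt{\tau/\ell},$$

and permit the points of a grid of mesh $\delta$. Both $\delta/\tau$ and $q\asymp(\ell\delta)^{-d}$ grow as positive powers of $\ell$.

Let $\ell$ be large, $y_j\ne y_j'$ and $\tau\le|x-y_j|\le\delta/4$. Then

$$w:=-u_y(x)=c\kappa\bigl(\tau/|x-y_j|\bigr)^{d-2}\le c\kappa .$$

Since $|x-y_j'|\ge3|x-y_j|$, we also have $-u_{y'}(x)\le w/9$. It follows that $e^{u_{y'}(x)/2}-e^{u_y(x)/2}\gtrsim w$. The cube therefore contributes at least a multiple of

$$\int_{\tau\le|x|\le\delta/4}(\tau/|x|)^{2d-4}\,dx\asymp\begin{cases}\tau^4\log(1/\tau),&d=4,\\ \tau^d,&d\ge5.\end{cases}$$

As $\ell^d=\tau^{2-d}$, the squared separation is $\gtrsim\tau^2\log(1/\tau)$ for $d=4$, and $\gtrsim\tau^2$ for $d\ge5$. The log cardinality is $\gtrsim\tau^{2-d}\log(1/\tau)$. Choosing $\ell$ so that the separation is a sufficiently large multiple of $\varepsilon$ gives the bound $H_d(\varepsilon)$. □

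PROOF OF (iii). By (ii), both parts of Theorem 3.2 apply with suitable multiples of $H_d$ and $\varepsilon_{n,d}$.

For $d=2,3$ we have $\gamma=d/2<2$, and only the countability condition of Theorem 4.1 remains. Let $\phi_\eta$ be a radial mollifier. Since $U_\nu-\kappa|x|^2/(2d)$ is superharmonic, $U_{\nu*\phi_\eta}=U_\nu*\phi_\eta\to U_\nu$ at every point as $\eta\downarrow0$. The normalizing constants converge by bounded convergence. Thus every member of the model is a pointwise limit of continuous members, and these have a countable uniformly dense subset. □

The model has a constant envelope, so Theorem 3.2 of GGV applies and gives the rate $\varepsilon_{n,d}\log n$. The one-sided form of their Theorem 3.1 removes this logarithm in every dimension $d\ge2$. We do not claim that no other construction could do so.

**6. Proof of Theorems 2.1 and 2.4.** Call a finite nonempty set $S\subset L_r(\mu)$ *$\sigma$-tight* if $\|\max S-f\|\le\sigma$ for every $f\in S$. Nonempty subsets of a $\sigma$-tight set are $\sigma$-tight. We must partition $\mathscr G$ into few pieces whose finite subsets are tight.

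The idea is to form maxima of $2,4,8,\ldots$ functions. These remain in the class, so one choice of a covering ball controls $2^k$ functions at once, and its cost is shared among them. The counting that follows is a version of the tensor power trick. The passage to a partition is the greedy argument of Lovász (1975).

LEMMA 6.1. *Let $\mathscr F$ be closed under maxima, and let $\mathscr S\subset\mathscr F$ have at most $2^L$ elements, for an integer $L\ge2$. Let $\delta_0,\ldots,\delta_{L-1}>0$, put $\sigma=2\sum_k\delta_k$, and let $\mathscr M$ be the set of $f\in\mathscr F$ within distance $\sigma$ of some element of $\mathscr S$. Suppose that $N(\delta_k,\mathscr M)\le N_k$ for each $k$, and put $B=\prod_{k<L}N_k^{2^{-k}}$. Then $\mathscr S$ can be partitioned into at most $2BL$ sets that are $\sigma$-tight.*

PROOF. Let $\mathscr T\subset\mathscr S$ have $t\ge1$ elements. We first find a $\sigma$-tight subset of $\mathscr T$ of size at least $t/(2B)$.

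For a tuple $x$ of functions, write $\max x$ for the maximum of its entries. For $0\le k<L$ we construct nonempty sets $E_k\subset\mathscr T^{2^k}$ such that

$$\|\max x-\max x'\|\le2\delta_k\qquad\text{for }x,x'\in E_k,\tag{6.1}$$

$$\|\max x-f\|\le2\sum_{j<k}\delta_j\qquad\text{for every entry }f\text{ of every }x\in E_k.\tag{6.2}$$

Some ball of radius $\delta_0$ contains at least $t/N_0$ elements of $\mathscr T$. Let $E_0$ consist of these elements.

Given $E_{k-1}$ with $k\le L$, consider $x=(y,z)\in E_{k-1}\times E_{k-1}$. By (6.1), the function

$$\max x-\max y=(\max z-\max y)^+$$

has norm at most $2\delta_{k-1}$, and the same is true with $y$ and $z$ interchanged. Hence the inequality in (6.2) holds for every such $x$. Since $\mathscr F$ is closed under maxima, it follows that $\max x\in\mathscr M$.

If $k<L$, one of the balls in a minimal $\delta_k$-cover of $\mathscr M$ contains $\max x$ for at least $|E_{k-1}|^2/N_k$ of these tuples. Let $E_k$ consist of those tuples. For $k=L$, put $E_L=E_{L-1}\times E_{L-1}$.

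The recursion gives $|E_L|\ge(t/B)^{2^L}$. On the other hand, the entries of each $x\in E_L$ form a $\sigma$-tight subset of $\mathscr T$. There are at most $2^t$ such subsets. If the largest has $s$ elements, then, because $t\le2^L$,

$$|E_L|\le2^ts^{2^L}\le(2s)^{2^L}.$$

Therefore $s\ge t/(2B)$.

Now remove a largest $\sigma$-tight subset from $\mathscr S$, and repeat with the remainder. After $j$ removals at most $2^Le^{-j/(2B)}$ elements remain. The process ends after at most $1+2BL\log2\le2BL$ steps. □

The bound in the lemma depends on the size of $\mathscr S$, but only logarithmically. We remove this dependence by applying the lemma repeatedly, from fine scales to coarse ones.

PROOF OF THEOREM 2.1. Put

$$m_0=m,\qquad m_{j+1}=2^{m_j}-3,\qquad L_j=2^{m_j+2}.$$

Since $m\ge3$, the sequence $m_j$ is strictly increasing, and $m_{j+2}\ge29$. Hence

$$m_j+\tfrac12L_{j+1}=m_j+2m_{j+2}+6\le2^{m_{j+2}}-3=m_{j+3}.\tag{6.3}$$

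Define $\sigma_j=4\sum\varepsilon_i$, where the sum runs over $m_j\le i<m_j+L_{j+1}/2$. By (6.3), each index $i$ occurs in at most three of these sums. Thus $\sum_j\sigma_j\le\rho$, by (2.1).

Let $\mathscr S\subset\mathscr G$ be finite. Choose $J$ with $|\mathscr S|\le2^{L_J}$, and put $\mathscr S_J=\mathscr S$. For $j=J-1,\ldots,0$ we construct sets $\mathscr S_j\subset\mathscr F$ with three properties:

- $|\mathscr S_j|\le2^{L_j}$.
- Every element of $\mathscr S_{j+1}$ lies below an element of $\mathscr S_j$ at distance at most $\sigma_j$.
- Every element of $\mathscr S_j$ is within distance $\sum_{l\ge j}\sigma_l$ of an element of $\mathscr S$.

Given $\mathscr S_{j+1}$, apply Lemma 6.1 to it with

$$L=L_{j+1},\qquad\delta_k=\varepsilon_{m_j+\lfloor k/2\rfloor},\qquad\log_2N_k=2^{m_j+\lfloor k/2\rfloor}.$$

Then $\sigma=\sigma_j$. The third property of $\mathscr S_{j+1}$ shows that $\mathscr M\subset\mathscr F_\rho$, so (2.1) supplies the covering bounds. Moreover,

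$$\log_2B\le2^{m_j}\sum_{k\ge0}2^{\lfloor k/2\rfloor-k}=3\cdot2^{m_j},\qquad\log_2(2L)=m_{j+1}+3=2^{m_j}.$$

The partition therefore has at most $2^{4\cdot2^{m_j}}=2^{L_j}$ parts. The set $\mathscr S_j$ of their maxima has all three properties.

It follows that every $f\in\mathscr S$ lies below an element of $\mathscr S_0$ at distance at most $\rho$. Grouping the functions according to this element partitions $\mathscr S$ into at most $R=2^{2^{m+2}}$ sets that are $\rho$-tight. The number $R$ does not depend on $\mathscr S$.

By (2.1), $\mathscr G$ is totally bounded, so it contains a dense sequence $f_1,f_2,\ldots$. Every initial segment can be colored with $R$ colors so that the color classes are $\rho$-tight. A diagonal argument colors the whole sequence so that every finite set of one color is $\rho$-tight.

For each color that occurs, let $u$ be the supremum of the $f_i$ of that color. By monotone convergence, $\|u-f_i\|\le\rho$ for each of them. By dominated convergence, $u$ is an $L_r$-limit of finite maxima, and so it belongs to the closure of $\mathscr F$. Every $f\in\mathscr G$ is the limit of a sequence of functions $f_i$ of a single color, and the relations $f_i\le u$ and $\|u-f_i\|\le\rho$ pass to the limit. Hence $N_{]}(\rho,\mathscr G)\le R$.

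If $\mathscr F$ is a lattice, apply this conclusion also to $-\mathscr F$ and $-\mathscr G$. Pairing the resulting lower and upper functions gives at most $R^2$ brackets of size $2\rho$. □

PROOF OF THEOREM 2.4. Both the sequence and the class may be multiplied by constants. We may therefore assume that $\sum_{i=m+1}^{2^m}a_i\ge1$ for infinitely many $m$, and it suffices to obtain $e_i\lesssim a_i$. The regularity assumption gives a $\gamma>0$ with

$$a_i\lesssim(j/i)^\gamma a_j\qquad\text{for }i\le j.\tag{6.4}$$

Among these values of $m$, choose $m_1<m_2<\cdots$ so sparse that, with $M_b=2^{2^{m_b}+m_b}$,

$$a_{m_{b+1}}\le a_{m_b}/2,\qquad M_1+\cdots+M_b\le2^{m_{b+1}}.$$

Put $g_b(l)=1\wedge\sum_{i=1}^la_{m_b+i}$, so that $g_b(0)=0$ and $g_b(2^{m_b})=1$. Let $Z_{b,j}$, for $b\ge1$ and $j\le M_b$, be independent integer-valued random variables on $[0,1]$ with $\Pr(Z_{b,j}\ge l)=2^{-l}$ for $l=0,1,\ldots$. The functions $f_{b,j}=g_b(Z_{b,j})$, $j\le M_b$, form *group $b$*. Let $\mathscr F$ consist of the maxima of all finite nonempty sets of the $f_{b,j}$.

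A maximum within one group is nearly constant. To see this, let $Z$ be the maximum of $t$ of the variables $Z_{b,j}$, where $2^k\le t<2^{k+1}$. For $l\ge0$,

$$\Pr(Z\ge k+l)\le2^{1-l},\qquad\Pr(Z<k-l)\le\exp(-2^l).$$

By (6.4), $|g_b(z)-g_b(k)|\lesssim(1+|z-k|)^{\gamma+1}a_{m_b+k}$. Consequently

$$\|g_b(Z)-g_b(k)\|\lesssim a_{m_b+k}.\tag{6.5}$$

Let $m_b\le i<m_{b+1}$, and write $f\in\mathscr F$ as the maximum of its contributions from the separate groups. We treat these contributions as follows.

- Replace each contribution from a group after $b$ by a constant. By (6.5), the total error is $\lesssim\sum_{b'>b}a_{m_{b'}}\le2a_i$.
- If at least $2^{i-m_b}$ members of group $b$ occur, replace their maximum by a constant, with error $\lesssim a_i$. Otherwise keep it. The number of possibilities for what is kept is at most $(M_b+1)^{2^{i-m_b}}\le2^{2^{i+1}}$.
- Keep the contributions from the groups before $b$. There are at most $2^{2^{m_b}}\le2^{2^i}$ possibilities.

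Finally, round the largest of the constants down to a multiple of $a_i$. By (6.4), this leaves at most $1+1/a_i\le2^{2^i}$ possible values when $i$ is large. Altogether we have used at most $2^{2^{i+2}}$ approximating functions. Hence $e_{i+2}\lesssim a_i\lesssim a_{i+2}$.

Now suppose that $N$ upper brackets of size $\varepsilon$ suffice for $\mathscr F$. For each $b$, one of them, say $u$, serves at least $M_b/N$ members of group $b$. These members are independent, and each equals 1 with probability at least $2^{-2^{m_b}}$. Thus

$$\Pr(u\ge1)\ge1-\exp(-2^{m_b}/N).$$

By (6.5) with $k=0$, each member has norm $O(a_{m_b})$. Therefore

$$\varepsilon\ge\bigl(1-\exp(-2^{m_b}/N)\bigr)^{1/r}-O(a_{m_b}).$$

Letting $b\to\infty$ gives $\varepsilon\ge1$. So, before the final rescaling, $N_{]}(\varepsilon,\mathscr F)=\infty$ for every $\varepsilon<1$. □
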